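# $O(\sqrt nL)$ wide neighborhood interior-point algorithms for semidefinite optimization beyond the Nesterov–Todd scaling

Claude

*Autonomous unpublished manuscript*

**Abstract** For semidefinite optimization, the $O(\sqrt nL)$ iteration bound for feasible path following in the Ai–Zhang wide neighborhood is known for the Nesterov–Todd direction. For the HKM direction the published bound is $O(nL)$. We prove the bound $O(\sqrt nL)$ uniformly for all directions of the commutative Monteiro–Zhang class and of the Kojima–Shindoh–Hara family. With a suitable step rule, the width parameter $\tau$ only adds $\ln(1/\tau)$ to $L$, instead of contributing a factor $\tau^{-1/2}$. For the entire Monteiro–Zhang family, including the AHO direction, we prove the bound $O(\sqrt nL)$ in two-sided wide neighborhoods on which the ratio of the extreme eigenvalues of $XS$ is at most a constant smaller than 9. The number 9 is best possible, because beyond it the AHO direction may fail to exist. All bounds assume a strictly feasible starting point in the neighborhood.

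**Keywords** Semidefinite optimization · Interior-point methods · Wide neighborhood · HKM direction · AHO direction · Polynomial complexity

**Mathematics Subject Classification** 90C51 · 90C22

## 1 Introduction

Semidefinite optimization (SDO) minimizes a linear function over an affine section of the cone of positive semidefinite matrices. It models problems in combinatorial optimization (Alizadeh 1995) and in control (Boyd et al. 1994). Interior-point methods (IPMs) solve it to a prescribed accuracy in polynomially many iterations (Nesterov and Nemirovskii 1994). Below, $n$ is the order of the matrices, $(X^0,y^0,S^0)$ is a strictly feasible starting point, $\varepsilon<\mathrm{Tr}(X^0S^0)$ is the required duality gap, and
$$L=\ln\frac{\mathrm{Tr}(X^0S^0)}{\varepsilon}.$$

A primal–dual IPM for SDO has to choose among several Newton directions. The best known are the NT direction (Nesterov and Todd 1998), the HKM direction (Helmberg et al. 1996; Kojima et al. 1997; Monteiro 1997), which is widely used in software, and the AHO direction (Alizadeh et al. 1998). All three belong to the Monteiro–Zhang (MZ) family (Monteiro 1997; Zhang 1998), and the first two belong to its commutative class. A second family, called KSH, is due to Kojima et al. (1997). In small Frobenius-norm neighborhoods of the central path, both families give $O(\sqrt nL)$ iterations (Monteiro 1998; Monteiro and Tsuchiya 1999).

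In wide neighborhoods the known bounds depend on the direction. Monteiro and Zhang (1998) proved the bound $O(\sqrt{\kappa_\infty}\,nL)$ for the commutative class. The condition number $\kappa_\infty$ equals 1 for NT, but is only bounded by $O(n)$ for HKM. Ai (2004) and Ai and Zhang (2005) introduced wide neighborhoods, here denoted $\mathcal N(\tau,\beta)$, in which $O(\sqrt nL)$ iterations suffice for linear problems. Li and Terlaky (2010) carried this over to SDO with the bound $O(\sqrt{\kappa_\infty n}\,L)$, which is $O(nL)$ for HKM. Pirhaji et al. (2015), whose theorem is our starting point, obtained $O(\sqrt{n/(\beta\tau)}\,L)$ iterations with full NT steps.

Less is known outside the commutative class. The potential-reduction method of Kojima et al. (1997) accepts every KSH direction. However, its bound contains the initial centrality potential, which can be of order $n$ in a wide neighborhood. For AHO we know of no polynomial bound in a wide neighborhood. This direction need not even be defined (Todd et al. 1998). Sufficient conditions for its existence were given by Monteiro and Zanjácomo (1997) and Tunçel and Wolkowicz (2005).

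The aim of this paper is to remove the dependence on the direction, and to find the limit beyond which this cannot be done. The table compares our bounds with the best path-following bounds known to us.

| Direction | Neighborhood | Earlier bound | This paper |
|---|---|---|---|
| NT | $\mathcal N(\tau,\beta)$, $\tau,\beta\le\frac13$ | $O(\sqrt{n/(\beta\tau)}\,L)$ | $O(\sqrt{n/\beta}\,(L+\ln\frac1\tau))$ |
| Commutative class | as above | $O(\sqrt{\kappa_\infty n}\,L)$ for fixed $\tau,\beta$; $O(nL)$ for HKM | as above |
| Whole KSH family | as above | none | as above |
| Whole MZ family, including AHO | two-sided, eigenvalue ratio below 9 | none | $O(\sqrt nL)$ for fixed parameters |

We also show that the algorithm of Pirhaji et al. (2015) keeps its order of complexity with every commutative or KSH direction when $\tau\le\beta\le\frac1{10}$. Two examples concern the AHO direction. It may fail to exist once the eigenvalue ratio exceeds 9, and the classical long-step method based on it can stall even below that ratio.

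We do not lower the exponent of $n$ for the NT direction, and our numerical constants are not optimized. For problems with $m\ll n$ constraints, a short-step method based on a different barrier needs only $\tilde O(\sqrt m)$ iterations (Song and Zhang 2026).

The main new tool is Lemma 3.3. Apart from the intended change of eigenvalues, a commutative or KSH step is, to first order, a congruence that preserves the spectrum of $XS$. We undo this congruence before estimating the error, and $\kappa_\infty$ then never appears. Several other ingredients are borrowed:

- The separate step length for the centrality correction is due to Ai and Zhang (2005).
- Prescribed targets, and the measure $\delta$ below, follow Jansen et al. (1996). Eigenvalue targets for SDO were studied by Sturm and Zhang (2000).
- The KSH estimate in Lemma 3.2 is the monotonicity argument of Kojima et al. (1997).
- The trace inequality in Lemma 3.4 goes back to Monteiro and Zanjácomo (1997) and Monteiro (1998).

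Section 2 defines the neighborhoods and the Newton systems. Section 3 states the algorithm, and Sect. 3.1 estimates the effect of one step. Section 4 contains the iteration bounds and the examples, and Sect. 5 concludes.

We write $\langle M,N\rangle=\mathrm{Tr}(M^TN)$, with associated norm $\|\cdot\|_F$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the all-ones vector. The positive part $x^+$ and $\ln x$ are taken componentwise. If $M$ has real eigenvalues, $\lambda^\downarrow(M)$ lists them in decreasing order. Arithmetic is exact throughout.

## 2 Neighborhoods and Newton systems for SDO problems

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, with the $A_i$ linearly independent. The primal and dual problems are
$$\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ (i=1,\dots,m),\ X\succeq0\},$$
$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$
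Let $\mathcal F^0$ be the set of feasible triples $(X,y,S)$ with $X,S\succ0$, assumed nonempty. For such a triple, $\lambda$ denotes the vector of eigenvalues of $XS$, and $\mu=\mathbf 1^T\lambda/n$.

For $0<\tau<1<\rho$, the classical wide neighborhoods are
$$\mathcal N_\infty^-(\tau)=\{(X,y,S)\in\mathcal F^0:\lambda_{\min}\ge\tau\mu\},\qquad 
\mathcal N_\infty(\tau,\rho)=\{(X,y,S)\in\mathcal N_\infty^-(\tau):\lambda_{\max}\le\rho\mu\}.$$
For $w>0$ put $\phi_w(x)=\|(\mathbf 1-x/w)^+\|$. The Ai–Zhang neighborhood, in the form used by Pirhaji et al. (2015), is
$$\mathcal N(\tau,\beta)=\{(X,y,S)\in\mathcal F^0:\ \phi_{\tau\mu}(\lambda)\le\beta\}.$$
For positive $x$, the value $\phi_w(x)$ is nondecreasing in $w$. Since $t\mapsto(1-e^t)^+$ is 1-Lipschitz, positive vectors also satisfy
$$\phi_w(x')\le\phi_w(x)+\|\ln x'-\ln x\|.\tag{1}$$

We use a two-sided version as well. Put $\mathcal B(\mu)=\{x\in[\tau\mu,\rho\mu]^n:\mathbf 1^Tx=n\mu\}$ and
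$$\mathcal N(\tau,\rho,\beta)=\{(X,y,S)\in\mathcal F^0:\ \mathrm{dist}(\lambda,\mathcal B(\mu))\le\beta\tau\mu\}.$$
Both neighborhoods are wide, since
$$\mathcal N^-_\infty(\tau)\subseteq\mathcal N(\tau,\beta),\qquad \mathcal N_\infty(\tau,\rho)\subseteq\mathcal N(\tau,\rho,\beta)\subseteq\mathcal N(\tau,\beta).\tag{2}$$

A step is specified by a desired change $r$ of the eigenvalues, where $r_i=f(\lambda_i)$ for some real function $f$. The matrix $XS$ is diagonalizable, so $f(XS)$ is well defined. Every direction satisfies
$$\langle A_i,\Delta X\rangle=0\quad(i=1,\dots,m),\qquad \sum_{i=1}^m\Delta y_iA_i+\Delta S=0.\tag{3}$$

For a nonsingular $P$, let $H_P(M)$ be the symmetric part of $PMP^{-1}$. The *MZ system* consists of (3) and
$$H_P(X\Delta S+\Delta XS)=H_P(f(XS)).\tag{4}$$
It is *commutative* if $PXSP^{-1}$ is symmetric. This holds for $P=S^{1/2}$ (HKM), for $P=X^{-1/2}$ (dual HKM), and for $P=W^{1/2}$ (NT), where $W\succ0$ solves $WXW=S$. The choice $P=I$ gives AHO.

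The *KSH system* consists of (3) and
$$X(\Delta S+K_S)+(\Delta X+K_X)S=f(XS),\qquad (K_X,K_S)\in\mathcal L.\tag{5}$$
Here $\mathcal L$ is any linear space of pairs of skew-symmetric matrices that has dimension $n(n-1)/2$ and satisfies $\langle K_X,K_S\rangle\ge0$ for all its elements.

We call a system *admissible* if it is a commutative MZ system or a KSH system. All MZ and KSH systems are square. By (3), $\langle\Delta X,\Delta S\rangle=0$, so taking traces in (4) or (5) gives
$$\mathrm{Tr}\big((X+\Delta X)(S+\Delta S)\big)=\mathbf 1^T(\lambda+r).\tag{6}$$

For the analysis only, choose a nonsingular $G$ such that
$$GXG^T=G^{-T}SG^{-1}=V=\mathrm{Diag}(v),\qquad v_i=\sqrt{\lambda_i}.$$
One may take $G=O^TW^{1/2}$, where the orthogonal matrix $O$ diagonalizes $W^{1/2}XW^{1/2}$. Put
$$\Lambda=V^2,\quad R=\mathrm{Diag}(r),\quad D_X=G\Delta XG^T,\quad D_S=G^{-T}\Delta SG^{-1}.$$
Then $\langle D_X,D_S\rangle=0$ and $f(XS)=G^{-1}RG$. Moreover, $(X+\Delta X)(S+\Delta S)$ is similar to $(V+D_X)(V+D_S)$. With $Q=PG^{-1}$, Eq. (4) says that
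$$QEQ^{-1}\ \text{is skew-symmetric, where}\quad E=VD_S+D_XV-R.\tag{7}$$

## 3 Search directions and algorithm

We combine the classical right-hand side with a centrality correction $z$:
$$r(s,\eta)=s(\sigma\mu\mathbf 1-\lambda)+\eta z,\qquad (s,\eta)\in[0,1]^2.\tag{8}$$
The *trial point* for $(s,\eta)$ is $(X,y,S)+(\Delta X,\Delta y,\Delta S)$, where the direction solves the chosen system with $r=r(s,\eta)$. The algorithm has two variants. Each specifies a neighborhood $\mathcal N$, a merit function $\Phi$ and a reference pair $(\bar s,\bar\eta)$.

**Variant I (any admissible system).** Let $\tau,\beta\in(0,\frac13]$ and $\mathcal N=\mathcal N(\tau,\beta)$. For a point of $\mathcal F^0$ define
$$\hat\tau=\max\{t\in(0,\tfrac13]:\ \phi_{t\mu}(\lambda)\le\beta\}.$$
The point lies in $\mathcal N$ exactly when $\hat\tau\ge\tau$. Put
$$\sigma=\sqrt{\hat\tau},\qquad z=(\hat\tau\mu\mathbf 1-\lambda)^+,\qquad \alpha=\frac1{32}\sqrt{\frac\beta n},\qquad(\bar s,\bar\eta)=\Big(\alpha\sigma,\frac1{48}\Big).$$
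The merit function is either $\Phi=\mu$ or $\Phi=\mu/\hat\tau$, fixed for the whole run.

**Variant II (any MZ system).** Let $0<\tau<1<\rho$, $\beta\in(0,\frac13]$ and $\sigma\in[0,1)$, and suppose that
$$\kappa:=\frac{\rho+\beta\tau}{(1-\beta)\tau}<9.\tag{9}$$
Whenever $\rho<9\tau$, this holds for all sufficiently small $\beta$. Take $\mathcal N=\mathcal N(\tau,\rho,\beta)$ and $\Phi=\mu$. Let $\lambda+z$ be the Euclidean projection of $\lambda$ onto $\mathcal B(\mu)$. The projection is unique and $\mathcal B(\mu)$ is permutation invariant, so $z_i=z_j$ whenever $\lambda_i=\lambda_j$. Put
$$\gamma=\frac{3-\sqrt\kappa}{2}\in(0,1),\qquad(\bar s,\bar\eta)=\Big(\frac{\gamma^3\beta\tau}{48\sqrt n},\frac{\gamma^2}2\Big).$$

**The wide neighborhood algorithm with a free choice of direction**

- **Input:** an accuracy $\varepsilon>0$, a variant with its parameters, and $(X,y,S)=(X^0,y^0,S^0)\in\mathcal N$.
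- **Step 1:** If $n\mu\le\varepsilon$, return $(X,y,S)$.
- **Step 2:** Choose any Newton system permitted by the variant. Solve it for $r=\sigma\mu\mathbf 1-\lambda$ and for $r=z$.
- **Step 3:** Choose $(s,\eta)\in[0,1]^2$ whose trial point lies in $\mathcal N$ and has merit at most that of the trial point for $(\bar s,\bar\eta)$. Move to this point and return to Step 1.

**Remark 1** An iteration uses one coefficient matrix and two right-hand sides. The matrix $P$ or the space $\mathcal L$ may change arbitrarily between iterations. Lemmas 4.1 and 4.2 show that the reference pair is always acceptable. Hence Step 3 may use any line or plane search that keeps this pair as a fallback. With $\Phi=\mu$, it may go all the way to the boundary of $\mathcal N$.

### 3.1 Technical results

We begin with a perturbation bound for the spectrum of a product.

**Lemma 3.1** *Let $U\succ0$, $X'=U^{1/2}(I+F_1)U^{1/2}$ and $S'=U^{1/2}(I+F_2)U^{1/2}$, where $I+F_1\succ0$ and $I+F_2\succ0$. Then*
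$$\|\ln\lambda^\downarrow(X'S')-\ln\lambda^\downarrow(U^2)\|\le\|\ln(I+F_1)\|_F+\|\ln(I+F_2)\|_F.$$

*Proof* For $M,N\succ0$ we have
$$\|\ln\lambda^\downarrow(M)-\ln\lambda^\downarrow(N)\|\le\|\ln M-\ln N\|_F\le\|\ln\lambda^\downarrow(N^{-1}M)\|.$$
The first inequality is that of Hoffman and Wielandt (1953). The second is the exponential metric increasing property (Bhatia 2007, Sect. 6.1).

Apply this first to $M=S'^{1/2}X'S'^{1/2}$ and $N=S'^{1/2}US'^{1/2}$, for which $N^{-1}M$ is similar to $I+F_1$. Then apply it to $M=U^{1/2}S'U^{1/2}$ and $N=U^2$, for which $N^{-1}M$ is similar to $I+F_2$. The matrices $S'^{1/2}US'^{1/2}$ and $U^{1/2}S'U^{1/2}$ have the same spectrum, so the triangle inequality gives the claim. □

The next lemma exhibits the congruence hidden in an admissible step.

**Lemma 3.2** *At every point of $\mathcal F^0$, an admissible system has a unique solution. For a suitable choice of $G$, there is a real matrix $Y$ such that*
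$$D_X=\tfrac12V^{-1}R+YV+VY^T,\qquad D_S=\tfrac12V^{-1}R-Y^TV-VY,\tag{10}$$
$$\|V^{1/2}YV^{1/2}\|_F^2\le\tfrac18\|V^{-1}R\|_F^2.\tag{11}$$

*Proof* We first prove (10) and (11) for an arbitrary solution.

Suppose the system is a commutative MZ system, and put $\Omega=Q^TQ$. Symmetry of $Q\Lambda Q^{-1}=PXSP^{-1}$ means that $\Omega$ commutes with $\Lambda$. After multiplying $G$ on the left by an orthogonal matrix that commutes with $V$, we may therefore assume $\Omega=\mathrm{Diag}(\omega)$ with $\omega>0$. This does not change $R=f(\Lambda)$.

Put $\bar D_X=D_X-\frac12V^{-1}R$ and $\bar D_S=D_S-\frac12V^{-1}R$, so that $E=V\bar D_S+\bar D_XV$. Condition (7) reads $\Omega E+E^T\Omega=0$, that is,
$$(\omega_iv_i+\omega_jv_j)(\bar D_S)_{ij}+(\omega_iv_j+\omega_jv_i)(\bar D_X)_{ij}=0.\tag{12}$$
Consequently there is a symmetric matrix $\Gamma$ with
$$(\bar D_X)_{ij}=(\omega_iv_i+\omega_jv_j)\Gamma_{ij},\qquad(\bar D_S)_{ij}=-(\omega_iv_j+\omega_jv_i)\Gamma_{ij}.$$
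This is (10) with $Y=\Gamma\Omega$. The diagonal of $\bar D_X+\bar D_S$ vanishes, so $\langle D_X,D_S\rangle=0$ gives
$$\begin{aligned}\tfrac14\|V^{-1}R\|_F^2=-\langle\bar D_X,\bar D_S\rangle&=\sum_{i,j}(\omega_iv_i+\omega_jv_j)(\omega_iv_j+\omega_jv_i)\Gamma_{ij}^2\\&\ge\sum_{i,j}v_iv_j(\omega_i^2+\omega_j^2)\Gamma_{ij}^2=2\|V^{1/2}YV^{1/2}\|_F^2.\end{aligned}$$

Now suppose the system is a KSH system. Put
$$M_X=D_X+GK_XG^T,\qquad M_S=D_S+G^{-T}K_SG^{-1}.$$
Then $VM_S+M_XV=R$ and $\langle M_X,M_S\rangle=\langle K_X,K_S\rangle\ge0$. Define $Y$ by $M_X=\frac12V^{-1}R+2VY^T$. It follows that $M_S=\frac12V^{-1}R-2Y^TV$, and taking symmetric parts gives (10). Since $VY^T-Y^TV$ has zero diagonal,
$$0\le\langle M_X,M_S\rangle=\tfrac14\|V^{-1}R\|_F^2-4\|V^{1/2}YV^{1/2}\|_F^2,$$
which implies (11).

In both cases $r=0$ forces $Y=0$, and then all matrix unknowns vanish. Linear independence of the $A_i$ gives $\Delta y=0$. The square system is therefore nonsingular. □

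We measure the size of $r$ by the norm
$$\delta(r)=\frac{\|V^{-1}R\|_F}{v_{\min}}=\Big(\frac1{\lambda_{\min}}\sum_{i=1}^n\frac{r_i^2}{\lambda_i}\Big)^{1/2}.$$
The following estimate involves neither the choice of system nor the ratio $\lambda_{\max}/\lambda_{\min}$.

**Lemma 3.3** *Let $(X,y,S)\in\mathcal F^0$ and $\delta=\delta(r)\le\frac14$. Then the full step of any admissible system leads to a point of $\mathcal F^0$. The eigenvalues $\lambda'$ of $(X+\Delta X)(S+\Delta S)$ can be numbered so that*
$$\|\ln\lambda'-\ln(\lambda+r)\|\le3\delta^2.$$

*Proof* Take $G$ and $Y$ from Lemma 3.2, and define
$$\Theta=\mathrm{Diag}(\theta)=\tfrac12\Lambda^{-1}R,\qquad B_1=V^{-1/2}YV^{1/2},\qquad B_2=-V^{-1/2}Y^TV^{1/2}.$$
Then $\|\Theta\|_F\le\delta/2\le\frac18$. By (11), $\|B_k\|_F\le a:=\delta/\sqrt8$ for $k=1,2$. Put
$$X'=e^{-Y}(V+D_X)e^{-Y^T},\qquad S'=e^{Y^T}(V+D_S)e^{Y}.$$
The product $X'S'$ is similar to $(V+D_X)(V+D_S)$.

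We have $e^{-Y}V^{1/2}=V^{1/2}e^{-B_1}$ and $e^{Y^T}V^{1/2}=V^{1/2}e^{-B_2}$. Hence (10) gives $X'=V^{1/2}T_1V^{1/2}$ and $S'=V^{1/2}T_2V^{1/2}$, where
$$T_k=e^{-B_k}(I+\Theta+B_k+B_k^T)e^{-B_k^T}.$$

Fix $k$ and consider the linear map $\mathcal J(M)=B_kM+MB_k^T$. Its operator norm with respect to $\|\cdot\|_F$ is at most $2a$. Also $\|\mathcal J(I)\|_F\le2a$ and $T_k=e^{-\mathcal J}(I+\mathcal J(I)+\Theta)$. Differentiating $e^{-t\mathcal J}(I+t\mathcal J(I)+\Theta)$ in $t$, we obtain
$$T_k-I-\Theta=-\int_0^1e^{-t\mathcal J}\big(t\mathcal J^2(I)+\mathcal J(\Theta)\big)\,dt.$$
Therefore
$$\|T_k-I-\Theta\|_F\le e^{2a}(2a^2+a\delta)=e^{\delta/\sqrt2}\Big(\frac14+\frac1{\sqrt8}\Big)\delta^2\le\frac34\delta^2.$$

Let $U=V(I+\Theta)\succ0$ and $F_k=(I+\Theta)^{-1/2}(T_k-I-\Theta)(I+\Theta)^{-1/2}$. Then $X'$ and $S'$ have the form required in Lemma 3.1, with
$$\|F_k\|_F\le\tfrac67\delta^2\le\tfrac3{56}.$$
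In particular $X',S'\succ0$, so the new point lies in $\mathcal F^0$. Moreover, $\|\ln(I+F_k)\|_F\le\|F_k\|_F/(1-\|F_k\|_F)\le\delta^2$. Lemma 3.1 now gives
$$\|\ln\lambda^\downarrow(X'S')-\ln\lambda^\downarrow(U^2)\|\le2\delta^2.$$

Finally, $U_{ii}^2=\lambda_i(1+\theta_i)^2$ and $\lambda_i+r_i=\lambda_i(1+2\theta_i)>0$. Thus
$$0\le\ln U_{ii}^2-\ln(\lambda_i+r_i)\le\frac{\theta_i^2}{1+2\theta_i}\le\frac43\theta_i^2.$$
These differences form a vector of norm at most $\delta^2/3$. Adding the two bounds proves the lemma. □

A general MZ step can have a first-order error in the eigenvalues. The next lemma controls it.

**Lemma 3.4** *Let $(X,y,S)\in\mathcal F^0$ satisfy $\lambda_{\max}/\lambda_{\min}\le\kappa<9$, and put $\gamma=(3-\sqrt\kappa)/2$. Then every MZ system has a unique solution. The symmetric part $\tilde R$ of $VD_S+D_XV$ satisfies*
$$\|\tilde R-R\|_F\le(1-\gamma)\|\tilde R\|_F,\qquad\|D_X\|_F^2+\|D_S\|_F^2\le\frac{\|\tilde R\|_F^2}{\lambda_{\min}}.\tag{13}$$
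*Consequently, for $0\le\eta\le\gamma$,*
$$\|\tilde R-R\|_F\le\|\tilde R\|_F\le\frac{\|R\|_F}\gamma,\qquad\|\eta\tilde R-R\|_F\le\Big(1-\frac\eta2\Big)\|R\|_F.\tag{14}$$

*Proof* For any solution, write $VD_S+D_XV=\tilde R+N$ with $N$ skew-symmetric. Explicitly,
$$\tilde R_{ij}=\frac{v_i+v_j}2(D_X+D_S)_{ij},\qquad N_{ij}=\frac{v_j-v_i}2(D_X-D_S)_{ij}.\tag{15}$$
Orthogonality gives $\|D_X-D_S\|_F=\|D_X+D_S\|_F\le\|\tilde R\|_F/v_{\min}$. This proves the second inequality of (13), and also
$$\|N\|_F\le\frac{v_{\max}-v_{\min}}{2v_{\min}}\|\tilde R\|_F\le(1-\gamma)\|\tilde R\|_F.$$
By (7), $E=(\tilde R-R)+N$ is similar to a skew-symmetric matrix. Hence
$$0\ge\mathrm{Tr}(E^2)=\|\tilde R-R\|_F^2-\|N\|_F^2,$$
which gives the first inequality of (13). If $R=0$, then (13) forces $\tilde R=0$ and $D_X=D_S=0$. So the system is nonsingular.

The first part of (14) follows from (13) and the triangle inequality. Squaring the first inequality of (13) gives $2\langle R,\tilde R\rangle\ge\|R\|_F^2+\gamma\|\tilde R\|_F^2$. Therefore
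$$\|\eta\tilde R-R\|_F^2\le(1-\eta)\|R\|_F^2-\eta(\gamma-\eta)\|\tilde R\|_F^2\le(1-\eta/2)^2\|R\|_F^2.\qquad\square$$

## 4 Convergence analysis

We first show that the reference step is acceptable in both variants. Primes denote quantities at the trial point.

**Lemma 4.1** *In Variant I, let the current point lie in $\mathcal N(\tau,\beta)$. Then so does the trial point for $(\bar s,\bar\eta)$, and*
$$\mu'\le\Big(1-\frac{\alpha\sqrt{\hat\tau}}5\Big)\mu,\qquad\hat\tau'\ge\min\Big\{\frac13,\Big(1+\frac{2\alpha}5\Big)\hat\tau\Big\}.$$

*Proof* Put $w=\hat\tau\mu=\sigma^2\mu$. Then $\|z\|\le\beta w$ and $\lambda_{\min}\ge(1-\beta)w\ge\frac23w$. It follows that $\delta(z)\le\frac32\beta$ and
$$\delta(\sigma\mu\mathbf 1-\lambda)^2\le\frac1{\lambda_{\min}}\sum_{i=1}^n\Big(\frac{\sigma^2\mu^2}{\lambda_i}+\lambda_i\Big)\le\frac{3}{2\sigma^2\mu}\cdot\frac52n\mu\le\frac{4n}{\sigma^2}.$$
For $r=r(\bar s,\bar\eta)$ we therefore have
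$$\delta(r)\le\frac{\sqrt\beta}{16}+\frac\beta{32}\le\frac{\sqrt\beta}{12}.$$
By Lemma 3.3, the trial point lies in $\mathcal F^0$ and $\|\ln\lambda'-\ln(\lambda+r)\|\le\beta/48$.

Let
$$w_1=(1-\bar s)w+\bar s\sigma\mu=\big(1+\alpha(1-\sigma)\big)w\ge\Big(1+\frac{2\alpha}5\Big)w.$$
The vector $w_1\mathbf 1-\lambda-r$ equals $(1-\bar s)(w\mathbf 1-\lambda)-\bar\eta z$, whose positive part is $(1-\bar s-\bar\eta)z$. Thus $\phi_{w_1}(\lambda+r)\le\frac{47}{48}\beta$, and (1) yields
$$\phi_{w_1}(\lambda')\le\beta.\tag{16}$$

Next, (6) and $\mathbf 1^Tz\le\sqrt n\,\beta w$ give
$$\frac{\mu'}\mu\le1-\bar s(1-\sigma)+\frac{\beta\sigma^2}{48\sqrt n}=1-\bar s\Big(1-\sigma-\frac23\sigma\sqrt\beta\Big)\le1-\frac{\bar s}5,$$
because $1-1/\sqrt3-2/9>1/5$. This is the first claimed inequality.

In particular $w_1\ge(1+2\alpha/5)\hat\tau\mu'$. The second inequality now follows from (16) and the monotonicity of $\phi_w$ in $w$. It implies $\hat\tau'\ge\hat\tau\ge\tau$, so the trial point lies in $\mathcal N(\tau,\beta)$. □

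**Lemma 4.2** *In Variant II, let the current point lie in $\mathcal N(\tau,\rho,\beta)$. Then every MZ system is nonsingular, the trial point for $(\bar s,\bar\eta)$ lies in $\mathcal N(\tau,\rho,\beta)$, and $\mu'=(1-(1-\sigma)\bar s)\mu$.*

*Proof* Put $\nu=\beta\tau\mu$. Since $\|z\|\le\nu$, all $\lambda_i$ lie in $[\tau\mu-\nu,\rho\mu+\nu]$. Hence $\lambda_{\min}\ge2\nu$, and Lemma 3.4 applies with $\kappa$ from (9). The formula for $\mu'$ follows from (6) and $\mathbf 1^Tz=0$.

Let $R_1=\sigma\mu I-\Lambda$ and $R_2=\mathrm{Diag}(z)$, and let $\tilde R_1,\tilde R_2$ be the corresponding matrices of Lemma 3.4. By linearity, the reference step has $R=\bar sR_1+\bar\eta R_2$ and $\tilde R=\bar s\tilde R_1+\bar\eta\tilde R_2$. We have
$$\|R_1\|_F^2\le\|\Lambda\|_F^2\le\lambda_{\max}n\mu\le9n\mu^2,$$
and therefore
$$\bar s\|R_1\|_F\le\frac{\gamma\bar\eta\nu}8,\qquad\|R_2\|_F\le\nu,\qquad\bar s\le\frac{\bar\eta}{16}.\tag{17}$$
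By (14), $\|\tilde R\|_F\le9\bar\eta\nu/(8\gamma)=9\gamma\nu/16$. Then (13) gives
$$\|D_X\|_F^2+\|D_S\|_F^2\le\frac{\gamma^2\nu}4=\frac{\bar\eta\nu}2<\lambda_{\min}.$$
Thus $V+D_X\succ0$, $V+D_S\succ0$ and $\|D_XD_S\|_F\le\bar\eta\nu/4$.

Put $M=(V+D_X)(V+D_S)$ and
$$T=(1-\bar s)(\Lambda+R_2)+\bar s\sigma\mu I=\Lambda+\bar sR_1+(1-\bar s)R_2.$$
Since $\lambda+z\in\mathcal B(\mu)$ and $\tau<1<\rho$, we have $\tau\mu'I\preceq T\preceq\rho\mu'I$ and $\mathrm{Tr}\,T=n\mu'$.

The eigenvalues of $M$ are real, so $O^TMO$ is triangular for some orthogonal $O$. The diagonal of $O^TH_I(M)O$ is then $\lambda'$, while the diagonal of $O^TTO$ belongs to $\mathcal B(\mu')$. Using (14) and (17), we conclude that
$$\begin{aligned}\mathrm{dist}(\lambda',\mathcal B(\mu'))&\le\|H_I(M)-T\|_F\\
&\le\bar s\|\tilde R_1-R_1\|_F+\|\bar\eta\tilde R_2-R_2\|_F+\bar s\|R_2\|_F+\|D_XD_S\|_F\\
&\le\Big(\frac{\bar\eta}8+1-\frac{\bar\eta}2+\bar s+\frac{\bar\eta}4\Big)\nu\le(1-\bar s)\nu\le\beta\tau\mu'.\qquad\square\end{aligned}$$

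We can now state the iteration bounds.

**Theorem 4.1** *Let $\tau,\beta\in(0,\frac13]$ and $(X^0,y^0,S^0)\in\mathcal N(\tau,\beta)$. For every sequence of commutative MZ or KSH systems, Variant I is well defined and its iterates stay in $\mathcal N(\tau,\beta)$. With $\Phi=\mu/\hat\tau$, it stops after at most*
$$\Big\lceil320\sqrt{n/\beta}\,\Big(L+\ln\frac1\tau\Big)\Big\rceil$$
*iterations. With $\Phi=\mu$, it stops after at most $\lceil160\sqrt{n/(\beta\tau)}\,L\rceil$ iterations.*

*Proof* Lemmas 3.2 and 4.1 show that every iteration can be carried out. With $\Phi=\mu$, each iteration multiplies $\mu$ by at most $1-\alpha\sqrt\tau/5$. This gives the second bound.

Let $\Phi=\mu/\hat\tau$ and consider the reference step. If $\hat\tau\ge\frac14$, Lemma 4.1 gives $\mu'\le(1-\alpha/10)\mu$ and $\hat\tau'\ge\hat\tau$. If $\hat\tau<\frac14$, it gives $\mu'\le\mu$ and $\hat\tau'\ge(1+2\alpha/5)\hat\tau$. In both cases $\Phi'\le(1-\alpha/10)\Phi$, and Step 3 does at least as well. After $k$ iterations,
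$$n\mu\le n\Phi\le e^{-k\alpha/10}\,\mathrm{Tr}(X^0S^0)/\tau,$$
which gives the first bound. □

**Corollary 1** *From any $(X^0,y^0,S^0)\in\mathcal F^0$, and with any admissible systems, a duality gap of at most $\varepsilon$ is reached in*
$$O\Big(\sqrt n\Big(L+\ln\frac{3\mu^0}{\lambda_{\min}(X^0S^0)}\Big)\Big)$$
*iterations.*

*Proof* Apply the first bound of Theorem 4.1 with $\beta=\frac13$ and $\tau=\lambda_{\min}(X^0S^0)/(3\mu^0)$. □

Lemma 3.3 also applies to the algorithm of Pirhaji et al. (2015). In our notation, that algorithm sets
$$z=(\tau\mu\mathbf 1-\lambda)^+,\quad p=(\lambda-\tau\mu\mathbf 1)^+,\quad\xi=\frac{\mathbf 1^Tz}{\mathbf 1^Tp},\quad u=\lambda+z-\xi p,\quad r=tu-\lambda.$$
It decreases $t$ from 1 for as long as the full step remains in $\mathcal N(\tau,\beta)$.

**Corollary 2** *Let $0<\tau\le\beta\le\frac1{10}$. Started in $\mathcal N(\tau,\beta)$, and with any admissible systems in place of the NT system, the algorithm of Pirhaji et al. (2015) stops after at most $\lceil10\sqrt{n/(\beta\tau)}\,L\rceil$ iterations.*

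*Proof* From $\mathbf 1^Tz\le\sqrt n\beta\tau\mu$ and $\mathbf 1^Tp\ge(1-\tau)n\mu$ we get $\xi\le\beta\tau/((1-\tau)\sqrt n)\le1$. Hence $u=\tau\mu\mathbf 1+(1-\xi)p\ge\tau\mu\mathbf 1$. Also $\mathbf 1^Tu=n\mu$. It follows that $\mu'=t\mu$ and $\phi_{\tau\mu'}(\lambda+r)=0$.

Let $0\le1-t\le\frac1{10}\sqrt{\beta\tau/n}$. We have $r=tz-t\xi p-(1-t)\lambda$ and $\delta(p)\le\delta(\lambda)\le\sqrt{n/((1-\beta)\tau)}$. Therefore
$$\delta(r)\le\frac\beta{1-\beta}+\frac{\beta\sqrt\tau}{(1-\tau)\sqrt{1-\beta}}+\frac{\sqrt\beta}{10\sqrt{1-\beta}}\le(0.352+0.118+0.106)\sqrt\beta.$$
Thus $\delta(r)\le\frac14$ and $3\delta(r)^2\le\beta$. By Lemma 3.3 and (1), the full step lies in $\mathcal N(\tau,\beta)$ for all these $t$. Each iteration therefore multiplies $\mu$ by at most $1-\frac1{10}\sqrt{\beta\tau/n}$. □

**Theorem 4.2** *Let $0<\tau<1<\rho$ and $\beta\in(0,\frac13]$ satisfy (9), let $\sigma\in[0,1)$, and let $(X^0,y^0,S^0)\in\mathcal N(\tau,\rho,\beta)$. For every sequence of nonsingular matrices $P$, Variant II is well defined and its iterates stay in $\mathcal N(\tau,\rho,\beta)$. It stops after at most*
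$$\Big\lceil\frac{48\sqrt n\,L}{(1-\sigma)\gamma^3\beta\tau}\Big\rceil$$
*iterations. In particular, for fixed parameters the AHO direction needs $O(\sqrt nL)$ iterations.*

*Proof* By Lemma 4.2, every iteration can be carried out and multiplies $\mu$ by at most $1-(1-\sigma)\bar s$. □

The last result explains the two restrictions in Theorem 4.2. Its first part shows that 9 cannot be increased. By (2), it also shows that Theorem 4.1 cannot be extended to AHO. Its second part shows that the classical long-step method, which has neither the correction $z$ nor the tolerance $\beta$, can stall with AHO.

**Theorem 4.3** *Let $0<\tau<1<\rho$ and $\sigma\in[0,1)$, and consider the AHO system with $r=\sigma\mu\mathbf 1-\lambda$. For all sufficiently large $n$, the following hold.*

1. *If $\rho>9\tau$, there are an SDO problem and a point of $\mathcal N_\infty(\tau,\rho)$ at which the system has no solution.*
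2. *If $\rho<9\tau$, there are an SDO problem and a point of $\mathcal N_\infty(\tau,\rho)$ from which every sufficiently short positive step along the unique solution leaves $\mathcal N^-_\infty(\tau)$.*

*Proof* Both parts use the same construction. Let $V\succ0$ be diagonal, and let $R=f(V^2)$. Let $M_+\ne M_-$ be symmetric matrices of equal Frobenius norm. Then $D_X=\frac12(M_++M_-)$ and $D_S=\frac12(M_+-M_-)\neq0$ are orthogonal. Suppose that $E=VD_S+D_XV-R$ vanishes outside its leading $3\times3$ block, and that this block is
$$\begin{pmatrix}-a&0&d\\0&a&d\\-d&-d&0\end{pmatrix}\quad\text{with }2d^2>a^2.\tag{18}$$
The characteristic polynomial of the block is $x(x^2+2d^2-a^2)$. Its roots are distinct and lie on the imaginary axis. Hence $QEQ^{-1}$ is skew-symmetric for some real nonsingular $Q$. Define
$$X=QVQ^T,\quad S=Q^{-T}VQ^{-1},\quad\Delta X=QD_XQ^T,\quad\Delta S=Q^{-T}D_SQ^{-1}.$$
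Take the problem with $m=1$, $A_1=\Delta S$, $b_1=\langle A_1,X\rangle$ and $C=S$. Then $(X,0,S)\in\mathcal F^0$. By (7) with $G=Q^{-1}$, the triple $(\Delta X,-1,\Delta S)$ solves the AHO system associated with $R$.

Below, $J$ is the matrix with ones in positions $(1,3),(3,1),(2,3),(3,2)$ and zeros elsewhere, and $e_3$ is the third unit vector.

*Part 1.* Choose $q>3$ with $q^2<\rho/\tau$. Then choose $c$ and $h$ with
$$\max\{1,q^2/\rho\}<c<\min\{q^2,1/\tau\},\qquad 2/(q-1)<h<1.$$
Let $V=\mathrm{Diag}(1,1,q,\sqrt c,\dots,\sqrt c)$. As $n\to\infty$ we have $\mu\to c$, so for large $n$ all $\lambda_i$ lie in $[\tau\mu,\rho\mu]$. Take
$$R=0,\qquad M_+=\mathrm{Diag}(-\sqrt2,\sqrt2,0,\dots,0),\qquad M_-=hJ+2\sqrt{1-h^2}\,e_3e_3^T.$$
Both matrices have norm 2. By (15), condition (18) holds with $a=\sqrt2$ and $d=h(q-1)/2>1$. Thus $(\Delta X,-1,\Delta S)$ solves the homogeneous AHO system.

Suppose $(\Delta X_*,\Delta y_*,\Delta S_*)$ solves the system with $r=\sigma\mu\mathbf 1-\lambda$. By (3), $\Delta S_*=t\Delta S$ for some $t$. The map $M\mapsto MS+SM$ is invertible, so (4) forces $\Delta X_*=\sigma\mu S^{-1}-X+t\Delta X$. Since $\sigma\mu<q^2$, this gives
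$$\langle A_1,\Delta X_*\rangle=\langle D_S,\sigma\mu V^{-1}-V\rangle=\sqrt{1-h^2}\,\Big(q-\frac{\sigma\mu}q\Big)>0,$$
contradicting (3).

*Part 2.* Let $\Lambda=\mathrm{Diag}(\tau,\tau,\rho,c,\dots,c)$ with $c=(n-2\tau-\rho)/(n-3)$. Then $\mu=1$, and $c\in[\tau,\rho]$ for large $n$. Take
$$R=\sigma I-\Lambda,\qquad M_+=V^{-1}\big(R+\mathrm{Diag}(-1,1,0,\dots,0)\big),\qquad M_-=\tfrac12\|M_+\|_F\,J.$$
By (15), $E$ has the form (18) with $a=1$ and $d=\frac14(\sqrt\rho-\sqrt\tau)\|M_+\|_F$. Since $c\to1>\sigma$, we have $d\to\infty$, so $2d^2>a^2$ for large $n$. The construction then produces the AHO direction, which is unique by Lemma 3.4.

Any $X',S'\succ0$ satisfy $\lambda_{\min}(X'S')\le X'_{11}S'_{11}$, because $X'\succeq\lambda_{\min}(X'S')S'^{-1}$ and $(S'^{-1})_{11}\ge1/S'_{11}$. Apply this to $X'=V+sD_X$ and $S'=V+sD_S$ for small $s>0$. Here
$$X'_{11}S'_{11}=\tau+s(\sigma-\tau-1)+O(s^2),\qquad\mu'=1-s(1-\sigma).$$
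Consequently
$$\lambda'_{\min}-\tau\mu'\le-s(1-\sigma+\tau\sigma)+O(s^2),$$
which is negative for all sufficiently small $s>0$. □

## 5 Concluding remarks

The $O(\sqrt nL)$ bound for feasible path following in the Ai–Zhang neighborhood does not require the NT scaling. It holds with one constant for all commutative MZ and KSH directions. For HKM this improves the bound of Li and Terlaky (2010) by a factor of $\sqrt n$. With the merit function $\mu/\hat\tau$, the dependence on $\tau$ is logarithmic.

For the whole MZ family, the bound $O(\sqrt nL)$ holds in a suitable enlargement of every two-sided neighborhood $\mathcal N_\infty(\tau,\rho)$ with $\rho<9\tau$. For $\rho>9\tau$ the AHO direction may not exist. We have not settled the borderline case $\rho=9\tau$, and we have not treated infeasible starting points.
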